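# The Ehrenfest time of the Koopman Kalman Filter: exact small-noise errors and the loss of denoising under chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study the Koopman Kalman Filter (KKF) in the algorithmic form given by Olguín, Osses and Ramírez. It lifts its state estimate again at every step, but lets the Koopman operator carry its covariance. We ask whether, with the exact Koopman operator, it is optimal when the noise level $\sigma$ is small. Near an unstable equilibrium with multiplier $a$, we compute its limiting mean squared error at time $\theta\log(1/\sigma)/\log a$. The error is optimal for $\theta<1/2$. Generically it then jumps at $\theta=\frac12,\frac23,\frac34,\dots$ and rises to the error of the raw measurement. On a class of chaotic attractors we prove a dichotomy. Either KKF fails to track the state within $O(\sigma)$, or it overstates its innovation covariance by an unbounded factor and has excess risk of order $\sigma^2$. In the second case, with a scalar sensor, its estimate of the observed variable is the measurement itself, up to $o(\sigma)$.

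## 1 Introduction

A filter estimates the state of a dynamical system from noisy observations. Kalman [2] solved this problem for linear Gaussian systems. Small noise is a natural first test for a nonlinear method, because the posterior is then concentrated on a region where the dynamics is almost linear.

The Extended Kalman Filter (EKF) passes this test under suitable observability conditions. Picard [3] proved its asymptotic efficiency in continuous time, and Song and Grizzle [4] its local convergence in discrete time. For chaotic systems, long-time accuracy at the noise level is known for the optimal filter [5] and for ensemble Kalman filters [6].

A different approach lifts the system to a space of observables, where the Koopman operator acts linearly, and applies Kalman's equations there [7, 8, 9, 10]. The lifted estimate need not be the lift of any state, so it is often projected back [11]. Peng et al. [12] show that a lifted Kalman filter cannot be certified when a non-decaying lifted mode is invisible to the sensors, and for this reason they map the posterior back after each update.

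Olguín, Osses and Ramírez [1] propose KKF as an asymptotically optimal filter. Their theorems concern a linear recursion in the lifted space, over a fixed horizon, as the number $N$ of samples grows. Their Algorithm 2 is a different, hybrid object. Its mean is predicted with the nonlinear map and lifted again, while its covariance stays in the lifted space and is never re-centred. This suggests a question that, to our knowledge, has not been asked: *with a perfect Koopman operator, for how long does this hybrid filter remain optimal?*

In this article we show that the answer is governed by the Ehrenfest time, the time that an instability needs to amplify an error of size $\sigma$ to order one. Theorem 1 gives the exact error before this time at an unstable equilibrium, where optimality generically ends at one half of it. Theorem 2 describes much longer times on chaotic attractors. Neither is caused by approximating the operator, and the harmful modes, unlike those in [12], are visible to the sensor.

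The logarithmic time scale and its name come from semiclassical mechanics [13]. That an unstable mode $\mu$ multiplies an innovation variance by $|\mu|^2$ is a classical consequence of Jensen's formula; see [14]. Our contribution is to identify the spurious modes that KKF acquires and to determine their effect. We do not use the theorems of [1].

Section 2 defines the filter and the class of attractors. Section 3 contains the results and their proofs, and Section 4 gives two examples.

## 2 Preliminaries

### 2.1 Filtering problem

As in the experiments of [1], the noise is additive and Gaussian and the sensor is linear:
$$x_k=f(x_{k-1})+\sigma\sqrt q\,w_k,\qquad y_k=Hx_k+\sigma v_k,\qquad k\ge1 .$$
Here $q>0$, the state $x_0\in\mathbb R^d$ is known, and $w_k\in\mathbb R^d$, $v_k\in\mathbb R^p$ are independent standard Gaussian vectors. The map $f$ is smooth and bounded, with bounded derivatives. The optimal filter is $x_k^*=\mathbb E[x_k\mid y_{1:k}]$, and the Koopman operator is
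$$\mathcal U\varphi(x)=\mathbb E\,\varphi\big(f(x)+\sigma\sqrt q\,w\big).$$
We put $h(x)=Hx$. Positive constants $c,C$ may change from line to line and never depend on $\sigma$.

### 2.2 KKF with the exact Koopman operator

A covariance in the lifted space is a bilinear form on observables, which becomes matrix-valued on vector observables.

**Definition 1 (Exact KKF).** Start from $\hat x_0=x_0$ and $\mathcal P_0=0$. For $k\ge1$, set
$$\begin{aligned}
z_k&=f(\hat x_{k-1}),\\
\mathcal Q_k(\varphi,\chi)&=\operatorname{Cov}\big(\varphi(z_k+\sigma\sqrt q\,w),\ \chi(z_k+\sigma\sqrt q\,w)\big),\\
\mathcal P_k^-(\varphi,\chi)&=\mathcal P_{k-1}(\mathcal U\varphi,\mathcal U\chi)+\mathcal Q_k(\varphi,\chi),\\
S_k&=\mathcal P_k^-(h,h)+\sigma^2I,\\
\hat x_k&=z_k+\mathcal P_k^-(\mathrm{id},h)\,S_k^{-1}(y_k-Hz_k),\\
\mathcal P_k(\varphi,\chi)&=\mathcal P_k^-(\varphi,\chi)-\mathcal P_k^-(\varphi,h)\,S_k^{-1}\,\mathcal P_k^-(h,\chi),
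\end{aligned}$$
where the covariance in the second line is over $w$ only.

This is Algorithm 2 of [1] with every operator and covariance computed exactly, and with $S_k$ and the gain taken from the equations in Section 3.2 of [1]. Up to time $n$ it involves only the functions $\mathcal U^i\mathrm{id}$, $i\le n$. Hence a finite dictionary that represents these exactly gives the same output.

Both $z_k$ and $S_k$ are functions of $y_{1:k-1}$, and
$$H\hat x_k=y_k-\sigma^2S_k^{-1}(y_k-Hz_k).\tag{1}$$

### 2.3 Setting for chaotic dynamics

The following assumption is used in Section 3.3.

**Assumption 1.**

- **a)** There is a compact set $\mathcal K\ni x_0$ with $f(\mathcal K)\subset\operatorname{int}\mathcal K$, and $f$ maps a neighbourhood of $\mathcal K$ diffeomorphically onto its image.
- **b)** Over $\Lambda=\bigcap_nf^n(\mathcal K)$ there is a continuous invariant splitting $E\oplus F$ with $\dim E=1$. For some $\lambda>0$,
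$$\|Df^n|_{E_x}\|\ge ce^{\lambda n},\qquad \|Df^n|_{F_x}\|\le Ce^{-\lambda n}\|Df^n|_{E_x}\|.$$
- **c)** Every strong unstable leaf $\mathcal W(x)$, tangent to $E$, is dense in $\Lambda$.
- **d)** $HE_x\ne0$ for some $x\in\Lambda$.

Conditions a)–c) hold for mixing hyperbolic attractors with one unstable direction, such as the Smale–Williams solenoid [15]. The bundle $F$ may also contain neutral or weaker unstable directions.

Write $b_n(z)=\|Df^n(z)\|$. We use three standard facts, decreasing $\lambda$ if necessary. The first two follow by extending an invariant cone field around $E$ to a neighbourhood of $\Lambda$; see [16, Appendix B].

- **(F1)** For $z\in\mathcal K$ we have $b_n(z)\ge ce^{\lambda n}$ and $b_{m+n}(z)\ge c\,b_m(z)\,b_n(f^mz)$. For $z\in\Lambda$ we also have $b_n(z)\le C\|Df^n|_{E_z}\|$.
- **(F2)** If $z\in\mathcal K$ and $n\to\infty$ vary so that $f^nz\to x$, then $x\in\Lambda$, and every limit point of $Df^n(z)/b_n(z)$ has image $E_x$.
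- **(F3)** There are smooth diffeomorphisms $\psi_x:E_x\to\mathcal W(x)$ with $\psi_x(0)=x$, $D\psi_x(0)=\mathrm{id}$ and $f\circ\psi_x=\psi_{fx}\circ Df(x)$. Their second derivatives on the unit ball are bounded uniformly in $x\in\Lambda$.

Fact (F3) is the non-stationary linearization of one-dimensional expanding leaves [17]. Explicitly, $\psi_x^{-1}$ is the arclength primitive of $x'\mapsto\prod_{l\ge1}\|Df|_{E_{f^{-l}x}}\|/\|Df|_{E_{f^{-l}x'}}\|$.

## 3 Main results

The results come in three parts. First, we write $S_k$ as the value of a least squares problem. Second, we solve that problem asymptotically near an unstable equilibrium. Third, we show that on a chaotic attractor its value cannot remain of order $\sigma^2$.

### 3.1 Decomposition of the innovation covariance

A *forecast from $z$* is a sequence
$$\xi_0=z+\sigma\sqrt q\,w'_0,\qquad \xi_i=f(\xi_{i-1})+\sigma\sqrt q\,w'_i,$$
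driven by fresh standard Gaussian vectors $w_i'$. Thus $\mathcal U^ih(\xi_0)=\mathbb E[H\xi_i\mid w_0']$.

**Lemma 1.** *Fix $z_1,\dots,z_k$, and let $\xi^{(j)}$ be a forecast from $z_j$. For $e\in\mathbb R^p$,*
$$e^\top S_ke=\min\Big\{\sigma^2\sum_{l=0}^{k-1}|c_l|^2+\sum_{m=0}^{k-1}\operatorname{Var}\Big(\mathbb E\Big[\sum_{l=0}^mc_l^\top H\xi^{(k-m)}_{m-l}\,\Big|\,w_0'\Big]\Big)\Big\},\tag{2}$$
*where the minimum is over $c_l\in\mathbb R^p$ with $c_0=e$. Moreover, $S_k\succeq\sigma^2(I+qHH^\top)$.*

*Proof of Lemma 1.* Let $N_j$ be independent centred Gaussian fields, indexed by observables, with covariances $\mathcal Q_j$. With fresh noises $v_i'$, define
$$Z_i(\varphi)=\sum_{j\le i}N_j(\mathcal U^{i-j}\varphi),\qquad Y_i=Z_i(h)+\sigma v_i'.$$
Since $Z_i(\varphi)=Z_{i-1}(\mathcal U\varphi)+N_i(\varphi)$, Gaussian conditioning and induction give
$$\mathcal P_i^-=\operatorname{Cov}(Z_i\mid Y_{1:i-1}),\qquad \mathcal P_i=\operatorname{Cov}(Z_i\mid Y_{1:i}),\qquad S_i=\operatorname{Cov}(Y_i\mid Y_{1:i-1}).$$
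Therefore $e^\top S_ke=\min_{c_0=e}\operatorname{Var}(\sum_lc_l^\top Y_{k-l})$. Separating the independent contributions of the $v_i'$ and the $N_{k-m}$ gives (2). Keeping only $l=0$ and $m=0$ gives the lower bound. ∎

The same coefficients $c_l$ must therefore predict the forecasts issued from *all* earlier estimates. Later observations never correct those forecasts.

### 3.2 Error near an unstable equilibrium

**Assumption 2.** We have $d=p=1$, $H=1$, $x_0=f(0)=0$ and $a=f'(0)>1$.

By Sternberg's theorem [18], there is a smooth local diffeomorphism $\psi$ with $\psi(0)=0$, $\psi'(0)=1$ and $f(\psi(u))=\psi(au)$. Let $\psi_r$ be its Taylor coefficients. In particular, $\psi_2=f''(0)/(2a^2-2a)$.

Let $s_1$ be the larger root of $s^2-(1+a^2+q)s+a^2$, so that $s_1>a^2$, and put
$$\mathcal M(s)=\frac{(s-1)^2+q}{s^2-a^2}.$$
The derivative of $\mathcal M$ has the sign of that quadratic. Thus $\mathcal M$ increases strictly on $[s_1,\infty)$, from $\mathcal M(s_1)=1-1/s_1$ to $1$.

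**Theorem 1 (Error staircase).** *Suppose Assumption 2 holds. Let $\theta\in(0,1)$ with $1/(1-\theta)\notin\mathbb N$, and set*
$$n=\Big\lfloor\frac{\theta\log(1/\sigma)}{\log a}\Big\rfloor,\qquad I_\theta=\Big\{r\in\mathbb N:2\le r<\frac1{1-\theta},\ \psi_r\ne0\Big\},\qquad s(\theta)=s_1\prod_{r\in I_\theta}a^{2r}.$$
*Then, as $\sigma\to0$,*
$$\sigma^{-2}S_n\to s(\theta)\ \text{ in probability},\qquad \sigma^{-2}\,\mathbb E(\hat x_n-x_n)^2\to\mathcal M(s(\theta)).$$
*For the optimal filter and for the EKF, the normalized mean squared error tends to $\mathcal M(s_1)$ for every such $\theta$.*

**Remark 1.** KKF is thus asymptotically optimal for $\theta<1/2$. If $f''(0)\neq0$, it is strictly worse than the EKF for $\theta>1/2$. If infinitely many $\psi_r$ are nonzero, its normalized error tends to $1$ as $\theta\to1$, which is the error of $y_n$. All this happens while the state is still $o(1)$ from the equilibrium.

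*Proof of Theorem 1.* Put $\ell=\log(1/\sigma)$, $\varepsilon=\sigma a^n\asymp\sigma^{1-\theta}$ and $R=\lfloor1/(1-\theta)\rfloor$. Then $\varepsilon^R/\sigma\to\infty$. There is also $\eta>0$ such that $\ell^C(\sigma\varepsilon+\varepsilon^{R+1})=O(\sigma^{1+\eta})$ for every $C$. We write $X\lesssim Y$ for $|X|\le C\ell^CY$.

**Step 1 (Localization).** Let $G$ be the event that $|w_k|,|v_k|\le\ell$ for all $k\le n$. Its complement has probability smaller than every power of $\sigma$.

By (1), $\hat x_k$ is a convex combination of $z_k$ and $y_k$. Also $|f(x)|\le a|x|+Cx^2$. On $G$, the numbers $|x_k|,|y_k|,|z_k|,|\hat x_k|$ are therefore bounded by $B_k$, where
$$B_0=0,\qquad B_k=aB_{k-1}+CB_{k-1}^2+(1+\sqrt q)\sigma\ell .$$
Since $\varepsilon\ell\to0$, we have $B_k\le C\ell\sigma a^k$ for $k\le n$. In Steps 2 and 4, the estimates are uniform over the sequences $(z_j)$ that occur on $G$.

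**Step 2 (Expansion of the forecasts).** Fix $m<k\le n$, and let $\xi$ be a forecast from $z_j$, where $j=k-m$. Suppose first that $|w_i'|\le\ell$ for $i\le m$. Then $\xi_i\lesssim\sigma a^{j+i}$, as in Step 1.

The coordinates $u_i=\psi^{-1}(\xi_i)$ satisfy $u_i=au_{i-1}+\sigma\sqrt q\,w_i'$ up to an error $\lesssim\sigma^2a^{j+i}$, where $au_{-1}$ means $\psi^{-1}(z_j)$. Define the Gaussian variable
$$V=a^m\psi^{-1}(z_j)+\sigma\sqrt q\sum_{i=0}^ma^{m-i}w_i'\lesssim\varepsilon .$$
Summing the recursion gives, for $0\le l\le m$,
$$u_{m-l}=a^{-l}V-\sigma\sqrt q\sum_{i=m-l+1}^{m}a^{m-l-i}w_i'$$
up to an error $\lesssim\sigma\varepsilon$. Taylor's formula for $\psi$ now yields
$$\xi_{m-l}=\sum_{r=1}^R\psi_ra^{-rl}V^r-\sigma\sqrt q\sum_{i=m-l+1}^{m}a^{m-l-i}w_i'+O(\sigma^{1+\eta}).\tag{3}$$
The excluded event has negligible probability, and all terms have bounded moments. Hence (3) holds in $L^2$ without restricting the noise.

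The second sum in (3) is centred and independent of $w_0'$. Put $D_{m,r}=\mathbb E[V^r\mid w_0']-\mathbb EV^r$. These variables have three properties.

1. $D_{m,1}=\sigma\sqrt q\,a^mw_0'$.
2. $\|D_{m,r}\|_{L^2}\lesssim\sigma a^m\varepsilon^{r-1}$, by the Gaussian Poincaré inequality.
3. For $m=k-1$ we have $z_j=z_1=0$. As $k\to\infty$, $D_{k-1,r}/(\sigma a^k)^r$ then converges to a polynomial in $w_0'$ of exact degree $r$.

Write $c^{[m]}(\zeta)=\sum_{l\le m}c_l\zeta^l$. By Lemma 1, $S_k/\sigma^2$ is the minimum over $c_0=1$ of
$$J(c)=\sum_lc_l^2+\sum_{m=0}^{k-1}\Big\|\frac1\sigma\sum_{r=1}^R\psi_r\,c^{[m]}(a^{-r})D_{m,r}+\rho_m\Big\|_{L^2}^2,\qquad \|\rho_m\|_{L^2}\le C\sigma^\eta\sum_l|c_l|.\tag{4}$$

**Step 3 (The limit problem).** Let $\|\cdot\|$ be the norm of the Hardy space $H^2$ of the disc, which is the $\ell^2$ norm of the coefficients. The power series $g=c/(1-a\zeta)$ has coefficients $a^mc^{[m]}(1/a)$. Define
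$$J_\infty(c)=\|c\|^2+q\|g\|^2 .$$
On the unit circle, $|1-a\zeta|^2+q=s_1|1-a\zeta/s_1|^2$. Whenever $J_\infty(c)$ is finite, we therefore have
$$J_\infty(c)=s_1\|(1-a\zeta/s_1)g\|^2 .$$

Let $I\subset\{2,3,\dots\}$ be finite. Suppose that $c(0)=1$ and $c(a^{-r})=0$ for $r\in I$, and let $\mathcal B$ be the Blaschke product with these zeros. Dividing by $\mathcal B$ preserves the norm, and the norm dominates the value at zero. Hence
$$J_\infty(c)\ge\frac{s_1}{|\mathcal B(0)|^2}=s_1\prod_{r\in I}a^{2r}.\tag{5}$$
Equality holds for $g=\mathcal B/\big(\mathcal B(0)(1-a\zeta/s_1)\big)$. The constraints on $g$ are finitely many point evaluations, so polynomials $g$ satisfying them approach this value.

**Step 4 (Convergence of $S_k$).** Let $\sigma\to0$ and $k\to\infty$ with $k\le n$, along a sequence on which $S_k/\sigma^2$ is bounded. The minimizers of (4) are bounded in $H^2$. Along a subsequence they converge weakly, and hence pointwise in the disc, to some $c$ with $c(0)=1$.

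The remainders $\rho_m$ tend to zero uniformly, because $\sigma^\eta\sqrt n\to0$. By properties 1 and 2, for each fixed $m$ the $m$-th term of (4) tends to $qa^{2m}c^{[m]}(1/a)^2$. Fatou's lemma and (5), with $I=\emptyset$, give
$$\liminf S_k/\sigma^2\ge J_\infty(c)\ge s_1.\tag{6}$$

Suppose now that $n-k$ is fixed. The term $m=k-1$ of (4) is bounded, and the limit polynomials in property 3 are linearly independent. So for each $r\le R$, the product of $\sigma^{-1}(\sigma a^k)^r\psi_r$ with the value of the minimizer at $a^{-r}$ is bounded. Since $\varepsilon^r/\sigma\to\infty$, this forces $c(a^{-r})=0$ for $r\in I_\theta$. By (5), $\liminf S_k/\sigma^2\ge s(\theta)$.

Conversely, insert into (4) a fixed polynomial $c=(1-a\zeta)g$ with $g(0)=1$ and $g(a^{-r})=0$ for $r\in I_\theta$. For $m\ge\deg c$ only $\rho_m$ remains, and these terms sum to $O(n\sigma^{2\eta})$. Thus $J(c)\to J_\infty(c)$, and Step 3 gives
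$$S_{n-i}/\sigma^2\to s(\theta)\quad\text{uniformly on }G,\text{ for every fixed }i\ge0.\tag{7}$$

**Step 5 (Mean squared error).** Let $\gamma_k=\sigma^2/S_k\in(0,1]$ and $\Delta_k=(\hat x_k-x_k)/\sigma$. By (1) and the mean value theorem,
$$\Delta_k=\gamma_ka_k\Delta_{k-1}+(1-\gamma_k)v_k-\gamma_k\sqrt q\,w_k,$$
where $a_k=a+o(1)$ uniformly on $G$.

Since $s_1>a$, inequality (6) provides $k_0$ and $\rho<1$ such that, for small $\sigma$, $\gamma_ka_k\le\rho$ on $G$ whenever $k_0\le k\le n$. When the recursion is unrolled, the coefficients of $v_{n-i}$ and $w_{n-i}$ are thus bounded by $C\rho^i$. By (7), they converge uniformly on $G$ to $(a/s)^i(1-1/s)$ and $-(a/s)^i\sqrt q/s$, where $s=s(\theta)$.

The complement of $G$ contributes $o(1)$, since $|\hat x_n|\le\sup|f|+|y_n|$. Therefore
$$\mathbb E\Delta_n^2\to\frac{(1-1/s)^2+q/s^2}{1-a^2/s^2}=\mathcal M(s).$$

**Step 6 (The EKF and the optimal filter).** The EKF has the same update with $\gamma_k=1/(1+\pi_k)$, where
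$$\pi_1=q,\qquad \pi_{k+1}=q+f'(\hat x_k)^2\,\frac{\pi_k}{1+\pi_k}.$$
Step 1 applies to it, so $f'(\hat x_k)=a+o(1)$ uniformly on $G$. The limiting Riccati map attracts compact subsets of $[q,\infty)$ uniformly to $s_1-1$. Step 5 then gives the limit $\mathcal M(s_1)$.

The posterior Cramér–Rao inequality [19] states that $\mathbb E(x_n^*-x_n)^2\ge\sigma^2/\iota_n$, where
$$\iota_1=1+\frac1q,\qquad \iota_{k+1}=1+\frac1q-\frac{(\mathbb Ef'(x_k))^2}{q\big(q\iota_k+\mathbb E[f'(x_k)^2]\big)}.$$
Uniformly in $k\le n$, this is an $o(1)$ perturbation of $\iota\mapsto1+\iota/(q\iota+a^2)$. That map is a contraction of $[1,1+1/q]$, with fixed point $1/\mathcal M(s_1)$. The lower bound therefore matches the error of the EKF. ∎

### 3.3 Error on a chaotic attractor

In this subsection Assumption 1 is in force.

**Definition 2 (Recurrence).** A *recurrence* is a square-summable sequence $(c_l)_{l\ge0}$ in $\mathbb R^p$ such that
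$$\sum_{l\ge0}c_l^\top H\,Df^{-l}(x)\,u=0\qquad\text{for all }x\in\Lambda,\ u\in E_x.\tag{8}$$
We denote by $\mathcal R\subset\mathbb R^p$ the subspace of first terms $c_0$ of recurrences.

A recurrence is an exact linear law that the sensor outputs obey along unstable leaves.

**Theorem 2 (Loss of denoising).** *Let $\sigma\to0$ along a sequence, with horizons $n\le e^{1/\sigma}$ such that $n/\log(1/\sigma)\to\infty$. Let $\kappa$ be uniform on $\{1,\dots,n\}$ and independent of the system. Suppose that KKF tracks the state, in the sense that*
$$\mathbb E|\hat x_\kappa-x_\kappa|^2=O(\sigma^2).\tag{9}$$
*Then the following hold.*

1. *$\|S_\kappa\|/\sigma^2\to\infty$ in probability, although the actual innovation satisfies $\mathbb E|y_\kappa-Hz_\kappa|^2=O(\sigma^2)$.*
2. *$\liminf\ \sigma^{-2}\big(\mathbb E|\hat x_\kappa-x_\kappa|^2-\mathbb E|x^*_\kappa-x_\kappa|^2\big)>0$.*
3. *If $\mathcal R=\{0\}$, which is always the case when $p=1$, then $(H\hat x_\kappa-y_\kappa)/\sigma\to0$ in probability.*

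**Remark 2.** If the optimal filter has mean squared error $O(\sigma^2)$, as it does for $H=I$, then KKF is not asymptotically optimal, whether or not (9) holds.

The proof rests on three lemmas and a proposition. The first lemma shows that boundedness of the attractor rules out a full set of recurrences.

**Lemma 2.** *$\mathcal R\ne\mathbb R^p$.*

*Proof of Lemma 2.* Otherwise we can stack $p$ recurrences into matrices $C_l$ with $C_0=I$. By Assumption 1d), there are points $x,x'$ on one leaf with $Hx\ne Hx'$. Put $G_i=Hf^ix-Hf^ix'$ for $i\in\mathbb Z$. This sequence is bounded, and $|G_i|\le Ce^{\lambda i}$ for $i\le0$.

Integrating (8) along the unstable arc from $f^ix'$ to $f^ix$ gives $\sum_lC_lG_{i-l}=0$ for every $i$. On the annulus $e^{-\lambda}<|\zeta|<1$, absolute convergence gives
$$\Big(\sum_{l\ge0}C_l\zeta^l\Big)\Big(\sum_{i\in\mathbb Z}G_i\zeta^i\Big)=0 .$$
The determinant of the first factor is holomorphic in the disc and equals $1$ at zero. So the second factor vanishes identically, contradicting $G_0\ne0$. ∎

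**Lemma 3 (Linearization).** *Let $z\in\mathcal K$, $b_i=b_i(z)$ and $A_{i,m}=Df^{i-m}(f^mz)$. For arbitrary vectors $\omega_m$, let $\xi_0=z+\omega_0$ and $\xi_i=f(\xi_{i-1})+\omega_i$, and put $\Xi_i=\sum_{m\le i}|\omega_m|/b_m$. Then*
$$|\xi_i-f^iz|\le Cb_i\Xi_i,\qquad\Big|\xi_i-f^iz-\sum_{m\le i}A_{i,m}\omega_m\Big|\le C(b_i\Xi_i)^2.\tag{10}$$
*Moreover, there is $\delta>0$ such that $b_i|z'-z|\le\delta$ implies $b_i(z')\ge b_i/2$.*

*Proof of Lemma 3.* By (F1), $\|A_{i,m}\|\le Cb_i/b_m$ and $b_m\le Ce^{-\lambda(i-m)}b_i$ for $m\le i$. In particular, $\sum_{m\le i}b_m\le Cb_i$. The differences $d_i=\xi_i-f^iz$ satisfy
$$d_i=\sum_{m\le i}A_{i,m}\omega_m+\sum_{m<i}A_{i,m+1}\,O(|d_m|^2).$$
The first sum is at most $C_1b_i\Xi_i$, for a constant $C_1$. If $|d_m|\le2C_1b_m\Xi_m$ for $m<i$, the second sum is at most $Cb_i\sum_{m<i}b_m\Xi_m^2\le C(b_i\Xi_i)^2$. Induction proves (10) when $b_i\Xi_i$ is below a small constant.

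Above that constant, boundedness of $f$ gives $|d_i|\le C+|\omega_i|\le Cb_i\Xi_i$, and (10) follows again.

For the last assertion, write
$$Df^i(z')-Df^i(z)=\sum_{m<i}A_{i,m+1}\big(Df(f^mz')-Df(f^mz)\big)Df^m(z').$$
By (10), the middle factor has norm at most $Cb_m|z'-z|$. If $b_m(z')\le2b_m$ for $m<i$, the sum has norm at most $Cb_i^2|z'-z|$. For small $\delta$ this is at most $b_i/2$, and induction concludes. ∎

Call a time $k$ *$B$-critical* if there is $j\le k$ with $z_j\in\mathcal K$ and $1/B\le\sigma b_{k-j}(z_j)\le B$. At such a time, one of the old forecasts has just spread to macroscopic size.

**Proposition 1.** *Fix $B$ and $M$. Let $\sigma\to0$ along a sequence. For each $\sigma$, take deterministic points $(z_j)$, a $B$-critical time $k$, and a unit vector $e$ with $e^\top S_ke\le M\sigma^2$. Then every limit point of the vectors $e$ belongs to $\mathcal R$.*

*Proof of Proposition 1.* Let $j$ be the index in the definition of a critical time, and put $z=z_j$ and $m=k-j$. Then $m\to\infty$ and $m=O(\log(1/\sigma))$. Let $\xi$ be the forecast from $z$, driven by the same sequence $(w_i')$ for all $\sigma$. Let $c^\sigma$ minimize (2), and define
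$$\Theta_\sigma=\sum_{l=0}^m(c_l^\sigma)^\top H\big(\xi_{m-l}-f^{m-l}z\big).$$
Lemma 1 gives
$$\sum_l|c_l^\sigma|^2\le M,\qquad\operatorname{Var}\mathbb E[\Theta_\sigma\mid w_0']\le M\sigma^2.\tag{11}$$

**Step 1 (Choice of a subsequence).** Starting from a subsequence along which $e$ converges, we may assume that $c^\sigma\to c$ weakly and that $f^mz\to x\in\Lambda$. Fix a unit vector $u\in E_x$.

By (F2) and a diagonal argument, we may also assume that $\sigma\sqrt q\,A_{m,i}\to u\alpha_i^\top$ for every $i$. Here $\alpha_0\neq0$ because $k$ is critical, and $|\alpha_i|\le Ce^{-\lambda i}$ by (F1). Put
$$W=\sum_i\alpha_i^\top w_i',\qquad\Omega=\sum_ie^{-\lambda i}|w_i'|,\qquad u_L=Df^{-L}(x)u,\qquad\Psi(t)=\psi_x(tu).$$

**Step 2 (The forecast converges to an unstable leaf).** Fix $L$. Since $f$ is a diffeomorphism near $\mathcal K$,
$$f^{m-L}z\to f^{-L}x,\qquad \sigma\sqrt q\,A_{m-L,i}\to u_L\alpha_i^\top .$$
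By (F1), $\limsup\sigma b_{m-L}(z)\le C|u_L|$. In Lemma 3 we have $\Xi_i\le C\sigma\Omega$. Hence, almost surely,
$$\limsup_{\sigma\to0}\big|\xi_{m-L}-f^{-L}x-Wu_L\big|\le C\Omega^2|u_L|^2 .$$

Set $p_L=f^{-L}\Psi(W)=\psi_{f^{-L}x}(Wu_L)$. By (F3), every limit point $p'$ of $\xi_{m-L}$ satisfies $|p'-p_L|=O(|u_L|^2)$ as $L\to\infty$. The implied constant depends on the sample but not on $L$.

Almost surely $\sigma\max_{i\le m}|w_i'|\to0$. So, for $l\le L$, every limit point of $\xi_{m-l}$ has the form $f^{L-l}p'$ for such a $p'$. Differentiating $\Psi(t)=f^L\psi_{f^{-L}x}(tu_L)$ at $t=W$ and using (F1) gives $b_L(p_L)=O(1/|u_L|)$. Lemma 3, applied at $p_L$, now yields
$$|f^{L-l}p'-f^{-l}\Psi(W)|\le Cb_L(p_L)\,|p'-p_L|=O(|u_L|).$$
Letting $L\to\infty$, we conclude that $\xi_{m-l}\to f^{-l}\Psi(W)$ almost surely, for every $l$.

**Step 3 (Passage to the limit).** By (10), $|\xi_{m-l}-f^{m-l}z|\le Ce^{-\lambda l}\Omega$. Dominated convergence gives $\Theta_\sigma\to\Theta(W)$ in $L^2$, where
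$$\Theta(t)=\sum_{l\ge0}c_l^\top H\big(f^{-l}\Psi(t)-f^{-l}x\big).$$
This series and its derivative converge locally uniformly. By (11), $\mathbb E[\Theta(W)\mid w_0']$ is constant.

The correlation $\varrho$ between the Gaussian variables $W$ and $\alpha_0^\top w_0'$ is positive. By Mehler's formula, conditioning on $w'_0$ multiplies the $r$-th Hermite coefficient of $\Theta(W)$ by $\varrho^r$. Therefore $\Theta$ is constant.

Differentiating in $t$ gives (8) at every point of $\mathcal W(x)$. The left side of (8) is continuous on the bundle $E$, and the leaf is dense. So $c$ is a recurrence, and $c_0=\lim e$. ∎

It remains to show that most times are critical.

**Lemma 4.** *Under the hypotheses of Theorem 2,*
$$\lim_{B\to\infty}\ \limsup_{\sigma\to0}\ \mathbb P(\kappa\text{ is not }B\text{-critical})=0 .$$

*Proof of Lemma 4.* Write $\ell=\log(1/\sigma)$, and call $j\le n$ *good* if $z_j\in\mathcal K$. The index $1$ is good. The signal stays in $\mathcal K$ up to time $n$, except with probability at most $Cne^{-c/\sigma^2}$. If $x_{j-1}\in\mathcal K$ and $j$ is bad, then $|\hat x_{j-1}-x_{j-1}|\ge c$. By (9) and Chebyshev's inequality, the expected number of bad indices is $O(\sigma^2n)$.

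For good $j$, define
$$\tau(j)=j+\min\{m:\sigma b_m(z_j)\ge1\}\le j+C\ell .$$
By (F1), every time in $[\tau(j),\tau(j)+L]$ is $B$-critical, for some $B$ depending only on $L$.

Put $D_j=\max\{1,|z_{j+1}-f(z_j)|/\sigma\}$. Since
$$|z_{j+1}-f(z_j)|\le C\big(|\hat x_j-x_j|+|\hat x_{j-1}-x_{j-1}|+\sigma|w_j|\big),$$
hypothesis (9) gives $\sum_{j<n}\mathbb ED_j^2=O(n)$. We claim that, if $j$ and $j+1$ are good,
$$\tau(j+1)-\tau(j)\le C(1+\log D_j).\tag{12}$$

Let $\delta$ be as in Lemma 3. If $\sigma D_j>\delta$, the claim follows from $\tau(j+1)\le j+1+C\ell$. Otherwise, let $i$ be the largest index not exceeding $\tau(j)-j-1$ for which $\sigma D_j\,b_i(fz_j)\le\delta$. Maximality and the definition of $\tau(j)$ give $\sigma b_i(fz_j)\ge c/D_j$. Lemma 3 then gives $\sigma b_i(z_{j+1})\ge c/(2D_j)$. By (F1), a further $C(1+\log D_j)$ steps raise this quantity above $1$, which proves (12).

Now take $k\le n$ outside all the intervals $[\tau(j),\tau(j)+L]$. There are three possibilities.

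- $k<\tau(1)$. This accounts for at most $C\ell$ values.
- $k$ exceeds $\tau$ of the last good index. This accounts for no more values than there are bad indices.
- $k$ lies in a gap $[\tau(j),\tau(j'))$ of length greater than $L$, where $j<j'$ are consecutive good indices.

By (12), the gaps with $j'=j+1$ have total length at most $CL^{-1}\sum_j(1+\log D_j)^2$. The other gaps have total length at most $C\ell$ times the number of bad indices. The expected number of uncovered times is thus at most $Cn/L+o(n)$. ∎

*Proof of Theorem 2.* Let $\mathcal E$ be a compact set of unit vectors disjoint from $\mathcal R$, and fix $B$ and $M$. By Proposition 1, for all sufficiently small $\sigma$, every $B$-critical time satisfies $e^\top S_ke>M\sigma^2$ for all $e\in\mathcal E$. Lemma 4 then gives
$$\min_{e\in\mathcal E}e^\top S_\kappa e/\sigma^2\to\infty\quad\text{in probability}.\tag{13}$$
Also, $x_k-z_k=f(x_{k-1})-f(\hat x_{k-1})+\sigma\sqrt q\,w_k$. So (9) implies
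$$\mathbb E|x_\kappa-z_\kappa|^2+\mathbb E|y_\kappa-Hz_\kappa|^2=O(\sigma^2).\tag{14}$$

By Lemma 2 we can choose $\mathcal E$ nonempty, which proves point 1. Lemma 2 also gives $\mathcal R=\{0\}$ when $p=1$. If $\mathcal R=\{0\}$, take $\mathcal E$ to be the whole sphere. Then $\sigma^2S_\kappa^{-1}\to0$ in probability, and (1) and (14) prove point 3.

For point 2, condition on $\kappa=k$ and on $y_{1:k-1}$. Let $e$ be a measurably chosen top unit eigenvector of $S_k$. Put $\gamma=\sigma^2/\|S_k\|$ and $Y=e^\top y_k$, and let $\Sigma$ be the conditional variance of $e^\top Hx_k$. Then $Y$ has conditional variance $\Sigma+\sigma^2$. By (1) and the tower property, the conditional covariances are
$$\operatorname{Cov}(e^\top H\hat x_k,Y)=(1-\gamma)(\Sigma+\sigma^2),\qquad\operatorname{Cov}(e^\top Hx_k^*,Y)=\Sigma .$$
The Cauchy–Schwarz inequality gives
$$\mathbb E\big[(e^\top H(\hat x_k-x_k^*))^2\mid y_{1:k-1}\big]\ge\frac{\big(\sigma^2-\gamma(\Sigma+\sigma^2)\big)^2}{\Sigma+\sigma^2}.$$

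By (14) and point 1, there is $M$ such that, for small $\sigma$, both $\Sigma\le M\sigma^2$ and $\gamma\le1/(2M+2)$ hold with probability at least $1/2$. On this event the right side is at least $\sigma^2/(4M+4)$. The excess risk equals $\mathbb E|\hat x_\kappa-x_\kappa^*|^2$, so it is at least $\sigma^2/\big(8(M+1)\|H\|^2\big)$. ∎

When the whole state is observed accurately enough, the tracking hypothesis is automatic.

**Corollary 1.** *Let $H=I$ and $\operatorname{Lip}(f)<1+q$, and let $n,\kappa$ be as in Theorem 2. Then (9) holds. If moreover $\mathcal R=\{0\}$, then $\sigma^{-2}\,\mathbb E|\hat x_\kappa-x_\kappa|^2\to d$, which is the normalized error of the raw measurement.*

*Proof of Corollary 1.* Lemma 1 gives $\|\sigma^2S_k^{-1}\|\le1/(1+q)$. By (1),
$$|\hat x_k-x_k|\le\frac{\operatorname{Lip}(f)}{1+q}\,|\hat x_{k-1}-x_{k-1}|+C\sigma(|w_k|+|v_k|).$$
Hence $(\hat x_k-x_k)/\sigma$ is bounded in $L^4$, uniformly in $k$ and $\sigma$. This gives (9). If $\mathcal R=\{0\}$, it also upgrades point 3 of Theorem 2 to convergence in $L^2$. ∎

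## 4 Examples

### 4.1 The onset of an epidemic

Near the disease-free state, the discrete SIS model has $f(x)=ax-\beta x^2$, with $a>1$ and $\beta>0$. The equation for $\psi$ gives
$$(a^r-a)\psi_r=-\beta\sum_{i=1}^{r-1}\psi_i\psi_{r-i},\qquad r\ge2.$$
By induction $(-1)^{r-1}\psi_r>0$, so every step of the staircase is present. With $R=\lfloor1/(1-\theta)\rfloor$, we obtain $s(\theta)=s_1a^{R(R+1)-2}$.

For $a=1.1$ and $q=0.01$, Theorem 1 gives the following limiting errors, in units of $\sigma^2$.

| Range of $\theta$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ | $\theta\to1$ |
|---|---|---|---|---|---|
| KKF | 0.21 | 0.33 | 0.54 | 0.75 | 1 |
| EKF and optimal filter | 0.21 | 0.21 | 0.21 | 0.21 | 0.21 |

### 4.2 A fully observed cat map

Identify $\mathbb R^4$ with $\mathbb C^2$. Near the torus $\Lambda=\{|\zeta_1|=|\zeta_2|=1\}$, let $f$ act on the two angles by $T=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and on each radius by $r\mapsto(1+r)/2$. Cut $f$ off smoothly away from $\Lambda$, start on $\Lambda$, and take $H=I$. Then Assumption 1 holds.

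Here (8) is an absolutely convergent Fourier series with frequencies $\pm T^{-l}e_1$ and $\pm T^{-l}e_2$, where $e_1,e_2$ is the standard basis. These frequencies are pairwise distinct. Indeed, $T$ preserves the form $x^2-xy-y^2$, which separates $e_1$ from $e_2$, and no nonzero power of $T$ has eigenvalue $\pm1$. Both components of the unstable eigenvector are nonzero, so (8) forces every $c_l$ to vanish. Thus $\mathcal R=\{0\}$.

For $q>\operatorname{Lip}(f)-1$, Corollary 1 applies, and $\hat x_\kappa=y_\kappa+o(\sigma)$ in $L^2$. With perfect knowledge of the dynamics, KKF asymptotically removes none of the measurement noise.

## 5 Discussion

The two theorems have the same cause. The EKF transports its covariance with Jacobians evaluated at corrected estimates. KKF transports each noise increment along the uncorrected forecast from the point where that increment entered. As the forecast spreads, its nonlinear components rise above the noise. Near an equilibrium, the component of degree $r$ has size $(\sigma a^k)^r$, which reaches $\sigma$ at the fraction $1-1/r$ of the Ehrenfest time. From then on KKF treats it as one more unknown unstable mode and pays a factor $a^{2r}$, although the state estimate already determines it.

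The results concern the limit in which the Koopman operator is exact before the noise becomes small. They make no claim about a fixed approximate dictionary, or about filters that rebuild the lifted covariance around each new estimate. Theorem 2 also needs a dominant one-dimensional unstable direction. Whether a positive Lyapunov exponent alone suffices remains open.

## 6 Conclusion

Lifting the mean again at each step does not make the Koopman Kalman Filter optimal over long horizons. At a generic unstable equilibrium in one dimension, it is optimal for half of the Ehrenfest time and then deteriorates in explicitly computable steps. On the attractors considered here, it either fails to track at the noise level or has excess risk of order $\sigma^2$. With a scalar sensor, tracking is possible only by copying the measurement. Since the operator is exact throughout, a remedy has to change the way the covariance is propagated.
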